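# Optimal Order-Up-To Levels Need Not Converge as the Discount Factor Tends to One

Claude

*Autonomous unpublished manuscript*

**Keywords:** Markov decision process, average cost per unit time, vanishing discount, $(s,S)$ policy, inventory control

**MSC Subject Classifications:** Primary: 90B05; Secondary: 90C40

## Abstract

Consider periodic-review inventory control with real-valued inventory, backorders, i.i.d. non-negative demand, positive fixed and unit ordering costs, and convex holding/backordering costs. As the discount factor $\alpha$ tends to 1, the optimal reorder point $s_\alpha$ is known to converge. We show that the optimal order-up-to level $S_\alpha$ need not. For any linear holding/backordering costs, any positive ordering costs, and any nonempty nowhere dense compact set $C$, there is a bounded demand with an infinitely differentiable density for which the limit points of $S_\alpha$ form exactly a translate of $C$, however ties are broken. We also prove that this behavior is exceptional. For each convex holding/backordering cost and each demand distribution, $S_\alpha$ converges for all but countably many values of the fixed cost. For linear costs and densities that are analytic in a sector, such as gamma and lognormal densities, the smallest and the largest optimal levels converge for every positive fixed cost. In the general model, $s_\alpha$ is strictly increasing near $\alpha=1$ and we find its exact rate of convergence. Discounted optimal $(s,S)$ policies exceed the optimal average cost by $o(1-\alpha)$, and no better rate holds in general.

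## 1 Introduction

A standard way to solve an average cost inventory problem is to solve the discounted problem and let the discount factor $\alpha$ tend to 1. Feinberg and Lewis [6] carried out this program for the classic model with a fixed ordering cost and an arbitrary demand distribution. They showed that the discounted optimal thresholds $(s_\alpha,S_\alpha)$ converge, along a subsequence, to thresholds that are average cost optimal. This paper asks whether the subsequence is needed. In other words, does an increasingly patient decision-maker settle on one policy?

For finite Markov decision processes the answer is yes, since one policy is optimal for all discount factors near 1; see Blackwell [1]. For the inventory model, the optimality of $(s,S)$ policies under average costs goes back to Iglehart [12] and Veinott and Wagner [15], with a short proof for discrete demand by Zheng [16]. The vanishing discount approach was developed further in [7, 8, 11]. The strongest convergence results that we know of are due to Feinberg and Liang [10], who removed the subsequence for the reorder points $s_\alpha$ and for the relative value functions. For $S_\alpha$, the available results say only that every limit point is average cost optimal [7, 8]. This implies convergence when the average cost optimal level is unique. However, the cost of an $(s,S)$ policy is in general not unimodal. Sahin [14] discusses this and proves pseudoconvexity for linear costs when the renewal function is concave.

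Our main result, Theorem 6.2, shows that the subsequence cannot be removed for $S_\alpha$, even with linear holding/backordering costs and a smooth, compactly supported demand density. Whatever the positive cost parameters are, the set of limit points can be a translate of any nonempty nowhere dense compact set. For example, it can be a pair of points or a Cantor set of positive measure. The result does not depend on how ties between optimal levels are broken.

Theorems 5.1 and 5.2 show where such examples cannot occur. Given a convex holding/backordering cost and a demand distribution, convergence can fail for only countably many fixed costs. With linear costs and a density analytic in a sector, the smallest and the largest optimal levels always converge. Both the examples and these theorems rest on an analysis of the general model near $\alpha=1$. It shows that $s_\alpha$ is strictly increasing (Theorem 4.2). It also gives the exact rate for $s_\alpha$ and an explicit function that every limit point of $S_\alpha$ minimizes (Theorem 4.4).

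Several tools are borrowed. Renewal formulas for $(s,S)$ policies are classical [12, 15], and the function $\Psi$ below is a form of the relative value function constructed in [16]. Selection among average cost optimal policies by a first-order term is the idea of bias optimality; see Lewis and Puterman [13]. Producing oscillations from a sequence of wells that take turns being lowest is familiar from zero-temperature limits; see van Enter and Ruszel [5]. The difficulty here is to create such wells in a model with convex costs, when only the demand distribution may be chosen. The use of o-minimality in Theorem 5.2 follows a pattern known for stochastic games [2].

The paper is organized as follows. Section 2 defines the model, and Section 3 states the known results that we use. Section 4 studies the thresholds near $\alpha=1$. Section 5 gives conditions for the convergence of $S_\alpha$, and Section 6 constructs the examples. Section 7 contains concluding remarks. One technical lemma is proved in the Appendix.

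## 2 Model Definition

The inventory level $x_n\in\mathbb R$ evolves according to
$$x_{n+1}=x_n+a_n-D_{n+1},\qquad n=0,1,\dots,$$
where $a_n\ge0$ is the amount ordered. The demands $D_n$ are independent copies of a random variable $D\ge 0$ with distribution function $F$. The one-step cost is
$$K1_{\{a>0\}}+ca+L(x+a),\qquad L(y):=\mathbb E\,h(y-D).$$
The following is assumed throughout:

- $K>0$ and $c>0$;
- $h$ is convex and non-negative, and $h(x)\to\infty$ as $|x|\to\infty$;
- $P(D>0)>0$, and $L(y)<\infty$ for all $y$.

Then $\mu:=\mathbb ED$ is finite, $L$ is convex, and $L(y)\to\infty$ as $|y|\to\infty$. Let $y^*$ be the smallest minimizer of $L$. Some results concern linear costs.

**Assumption (L):** $h(x)=h_+\max\{x,0\}+h_-\max\{-x,0\}$, where $h_+,h_->0$.

Under **(L)**, if $F$ is continuous, then
$$L'(y)=(h_++h_-)F(y)-h_-.\tag{2.1}$$

Let $Z_0=0$ and $Z_n=D_1+\dots+D_n$, and define the renewal function $U(t):=\sum_{n\ge0}P(Z_n\le t)$. It is non-decreasing and right-continuous, and $U(t)\ge1$ for $t\ge0$. The bound
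$$P(Z_n\le t)\le e^t(\mathbb Ee^{-D})^n\tag{2.2}$$
shows that the series over $n$ used below converge geometrically, uniformly on bounded sets. We write $\mathbb E[X;A]$ for $\mathbb E[X1_A]$.

Let $v_\alpha(x)$ be the optimal infinite-horizon expected discounted cost. For $\sigma\le y$, the *$(\sigma,y)$ policy* orders up to $y$ when $x<\sigma$ and does not order otherwise. By the renewal reward theorem and Wald's identity, its average cost per unit time from any initial state is
$$w(\sigma,y)=c\mu+\frac{K+\sum_{n\ge0}\mathbb E[L(y-Z_n);\,Z_n\le y-\sigma]}{U(y-\sigma)}.\tag{2.3}$$

We always write $\varepsilon=1-\alpha$. Limits, limit points, and the symbols $O$ and $o$ refer to $\alpha\uparrow1$ unless stated otherwise.

## 3 Known Results

Define
$$G_\alpha(x):=cx+L(x)+\alpha\,\mathbb E\,v_\alpha(x-D).\tag{3.1}$$
The discounted cost optimality equation is
$$v_\alpha(x)+cx=\min_{a\ge0}\{K1_{\{a>0\}}+G_\alpha(x+a)\},$$
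and a stationary policy is optimal if and only if it attains this minimum at every state.

**Theorem 3.1** (see [7, Theorem 6.10], [9, Theorems 4.4 and 5.3], and [8, Sections 3 and 4]) *There exists $\alpha^*\in(0,1)$ such that the following statements hold.*

1. *For $\alpha\in[\alpha^*,1)$ the functions $v_\alpha$ and $G_\alpha$ are finite and continuous, and $G_\alpha(x)\to\infty$ as $|x|\to\infty$. Let*
$$B_\alpha:=K+\min G_\alpha,\qquad \Sigma_\alpha:=\operatorname{argmin}G_\alpha,\qquad s_\alpha:=\min\{x\mid G_\alpha(x)\le B_\alpha\}.$$
*The $(s_\alpha,S)$ policy is optimal for every $S\in\Sigma_\alpha$. The function $v_\alpha(x)+cx$ equals $B_\alpha$ for $x\le s_\alpha$ and equals $G_\alpha(x)$ for $x\ge s_\alpha$.*
2. *The optimal average cost $w$ does not depend on the initial state, and $(1-\alpha)v_\alpha(x)\to w$ for all $x$.*

From now on, $S_\alpha$ denotes an arbitrary choice of a point in $\Sigma_\alpha$ for each $\alpha\in[\alpha^*,1)$.

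## 4 Main Structural Results

For $\alpha\in(0,1]$ and $\sigma\in\mathbb R$, let $\ell_\alpha(y):=L(y)+\varepsilon cy$ and
$$\chi_{\alpha,\sigma}(y):=[\ell_\alpha(\sigma)-\ell_\alpha(y)]1_{\{y\ge\sigma\}},\qquad \Psi_{\alpha,\sigma}(y):=\sum_{n\ge0}\alpha^n\,\mathbb E\,\chi_{\alpha,\sigma}(y-Z_n).$$
By (2.2), $\Psi_{\alpha,\sigma}(y)$ is jointly continuous in $(\alpha,\sigma,y)$. It vanishes for $y\le\sigma$ and satisfies
$$\Psi_{\alpha,\sigma}(y)=\chi_{\alpha,\sigma}(y)+\alpha\,\mathbb E\,\Psi_{\alpha,\sigma}(y-D).\tag{4.1}$$
For $\alpha\in[\alpha^*,1)$ we abbreviate $\chi_\alpha:=\chi_{\alpha,s_\alpha}$ and $\Psi_\alpha:=\Psi_{\alpha,s_\alpha}$.

**Lemma 4.1** *Let $\alpha\in[\alpha^*,1)$. Then*
$$v_\alpha(x)=B_\alpha-cx-\Psi_\alpha(x),\qquad \varepsilon B_\alpha=\ell_\alpha(s_\alpha)+\alpha c\mu.\tag{4.2}$$
*The maximum of $\Psi_\alpha$ equals $K$ and is attained exactly on $\Sigma_\alpha$. If $S\in\Sigma_\alpha$, then $S>s_\alpha$ and $\chi_\alpha>0$ on $(s_\alpha,S]$. A $(\sigma,y)$ policy is optimal if and only if $\sigma=s_\alpha$ and $y\in\Sigma_\alpha$.*

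**Proof.** Let $\psi(x):=B_\alpha-cx-v_\alpha(x)$. By Theorem 3.1, $\psi=0$ on $(-\infty,s_\alpha]$ and $\psi=B_\alpha-G_\alpha$ on $[s_\alpha,\infty)$. Thus $\max\psi=K$, and the maximum is attained exactly on $\Sigma_\alpha$. Substitution in (3.1) gives
$$B_\alpha-G_\alpha(x)=\varepsilon B_\alpha-\alpha c\mu-\ell_\alpha(x)+\alpha\,\mathbb E\,\psi(x-D).$$
At $x=s_\alpha$ the left-hand side and the expectation vanish, which proves the second formula in (4.2). Hence $\psi(x)=\chi_\alpha(x)+\alpha\mathbb E\psi(x-D)$ for all $x$. Since $\psi$ is bounded on $(-\infty,x]$, iteration gives $\psi=\Psi_\alpha$.

For $S\in\Sigma_\alpha$, (4.1) yields $K\le\chi_\alpha(S)+\alpha K$. So $\chi_\alpha(S)>0$ and $S>s_\alpha$. By concavity, $\chi_\alpha>0$ on $(s_\alpha,S]$. Therefore $\Psi_\alpha>0$, that is $G_\alpha<B_\alpha$, on this interval, and ordering is not optimal there. For $x<s_\alpha$ we have $G_\alpha(x)>B_\alpha$, so the optimal actions are exactly the orders up to points of $\Sigma_\alpha$. This proves the last statement. ■

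We shall use the following observation. If $\sigma'<\sigma\le y^*$, then
$$\delta:=\chi_{1,\sigma'}-\chi_{1,\sigma}\ \text{ is zero on }(-\infty,\sigma'],\text{ strictly increasing on }[\sigma',\sigma],\text{ and constant on }[\sigma,\infty).\tag{4.3}$$

The next theorem identifies the limiting problem. The convergence of $s_\alpha$ was proved in [10]; here it follows from monotonicity.

**Theorem 4.2** *The following statements hold.*

1. *The reorder point $s_\alpha$ is strictly increasing on $[\alpha^*,1)$. Its limit $s$ is the only number $\sigma<y^*$ for which $\max_y\Psi_{1,\sigma}(y)=K$.*
2. *Let $\chi:=\chi_{1,s}$, $\Psi:=\Psi_{1,s}$, and $\Sigma:=\{y\mid\Psi(y)=K\}$. Then $\Sigma$ is a compact subset of $[y^*,\infty)$, and $\chi\ge0$ on $[s,\max\Sigma]$. The sets $\Sigma_\alpha$ are uniformly bounded, and all limit points of $S_\alpha$ belong to $\Sigma$.*
3. *We have $w=L(s)+c\mu$ and*
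$$w(s,y)-w=\frac{K-\Psi(y)}{U(y-s)},\qquad y\ge s.\tag{4.4}$$
*Thus $\Sigma$ is the set of levels $y$ for which the $(s,y)$ policy is average cost optimal.*

**Proof.** Let $\alpha^*\le\alpha<\alpha'<1$ and $S\in\Sigma_\alpha$. For $y\in[s_\alpha,S]$,
$$\chi_{\alpha',s_\alpha}(y)=\chi_\alpha(y)+(\alpha'-\alpha)c(y-s_\alpha)\ge\chi_\alpha(y)\ge0,$$
and the first inequality is strict at $y=S$. Hence $\Psi_{\alpha',s_\alpha}(S)>K$. Also $\ell_{\alpha'}(S)<\ell_{\alpha'}(s_\alpha)$, so the convex function $\ell_{\alpha'}$ decreases on $(-\infty,s_\alpha]$. If $s_{\alpha'}\le s_\alpha$, it follows that $\chi_{\alpha'}\ge\chi_{\alpha',s_\alpha}$ everywhere. Then $\Psi_{\alpha'}(S)>K$, which contradicts Lemma 4.1. Thus $s_{\alpha'}>s_\alpha$.

Since $S>s_\alpha$ and $\chi_\alpha(S)>0$, we have $L(S)<L(s_\alpha)$. This implies $s_\alpha<y^*$, and therefore $L(S)<L(s_{\alpha^*})$. So $s\le y^*$ and the sets $\Sigma_\alpha$ are uniformly bounded. By joint continuity, $\Psi\le K$, with equality at every limit point of $S_\alpha$. If $s=y^*$, then $\Psi\le0$, which is impossible. The uniqueness in Statement 1 follows from (4.3), because $\Psi_{1,\sigma'}(y)>\Psi_{1,\sigma}(y)$ for $\sigma'<\sigma<y$ and $\sigma<y^*$.

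The function $\Psi$ is strictly increasing on $[s,y^*]$, so $\Sigma\subseteq[y^*,\infty)$. For $S\in\Sigma$, (4.1) gives $\chi(S)\ge0$. Hence $\Sigma$ is bounded and, by concavity, $\chi\ge0$ on $[s,S]$. Finally, (4.2) and Theorem 3.1 give $w=L(s)+c\mu$, and then (4.4) follows from (2.3). ■

Note that $s$ and $\Sigma$ do not depend on $c$. To distinguish between the points of $\Sigma$, define for $y\ge s$
$$N(y):=\sum_{n\ge0}\mathbb E\big[n\chi(y-Z_n)+c(y-s-Z_n)^+\big],\qquad b(y):=\frac{N(y)}{U(y-s)},\qquad \kappa:=\inf_{y\in\Sigma}b(y).$$
The function $N$ is continuous, and it is positive on $\Sigma$. Let $-\rho<0$ be the left derivative of $L$ at $s$, and set
$$\gamma_\alpha:=\ell_\alpha(s_\alpha)-\ell_\alpha(s),\qquad Q_\alpha(y):=w(s,y)-w+\varepsilon b(y).$$
Since $s_\alpha\uparrow s$,
$$\frac{\gamma_\alpha}{s-s_\alpha}\to\rho.\tag{4.5}$$

**Lemma 4.3** *We have $\gamma_\alpha=O(\varepsilon)$. Uniformly for $y$ in bounded subsets of $[s,\infty)$ and for $S\in\Sigma_\alpha$,*
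$$\gamma_\alpha\le Q_\alpha(y)+O(\varepsilon^2),\tag{4.6}$$
$$\gamma_\alpha=w(s_\alpha,S)-w+\frac{\varepsilon N(S)}{U(S-s_\alpha)}+O(\varepsilon^2).\tag{4.7}$$
*If $D$ has a bounded density, then also*
$$\gamma_\alpha=Q_\alpha(S)+O(\varepsilon^2),\qquad w(s_\alpha,S)=w(s,S)+O(\varepsilon^2).\tag{4.8}$$

**Proof.** Take $\alpha$ so close to 1 that $\gamma_\alpha>0$ and $\Sigma_\alpha\subset(s,\infty)$. For $z\ge s_\alpha$,
$$\chi_\alpha(z)=L(s)-L(z)-\varepsilon c(z-s)+\gamma_\alpha.$$
For $\sigma\in\{s,s_\alpha\}$ and $y\ge s$, let
$$H(\sigma,y):=\sum_{n\ge0}\alpha^n\,\mathbb E[\chi_\alpha(y-Z_n);\,Z_n\le y-\sigma].$$
Expanding with $|\alpha^n-1+n\varepsilon|\le n^2\varepsilon^2$ and using (2.2), we obtain
$$H(\sigma,y)=\sum_{n\ge0}\mathbb E[L(s)-L(y-Z_n);\,Z_n\le y-\sigma]+\gamma_\alpha U(y-\sigma)-\varepsilon N(y)+O(\varepsilon^2+\varepsilon\gamma_\alpha).$$
When $\sigma=s_\alpha$, the coefficient of $\varepsilon$ contains additional terms, from the events $y-Z_n\in[s_\alpha,s)$. Their sum is $O(s-s_\alpha)$, so by (4.5) they are covered by the remainder. By (2.3), the sum in the last display equals $K-(w(\sigma,y)-w)U(y-\sigma)$. Therefore
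$$\frac{H(\sigma,y)-K}{U(y-\sigma)}=\gamma_\alpha-(w(\sigma,y)-w)-\frac{\varepsilon N(y)}{U(y-\sigma)}+O(\varepsilon^2+\varepsilon\gamma_\alpha).\tag{4.9}$$

Since $\chi_\alpha\ge0$ on $[s_\alpha,s]$, we have $H(s,y)\le\Psi_\alpha(y)\le K$. Taking $\sigma=s$ and $y\in\Sigma$ in (4.9) shows that $\gamma_\alpha=O(\varepsilon)$. The remainder is then $O(\varepsilon^2)$, and (4.6) follows. Since $H(s_\alpha,S)=\Psi_\alpha(S)=K$, (4.9) also gives (4.7).

If $D$ has a bounded density, then $U$ is Lipschitz on bounded subsets of $[0,\infty)$. Hence $U(S-s_\alpha)-U(S-s)=O(\varepsilon)$. By (2.3),
$$(w(s_\alpha,S)-w)U(S-s_\alpha)-(w(s,S)-w)U(S-s)=\sum_{n\ge0}\mathbb E\big[L(S-Z_n)-L(s);\,S-s<Z_n\le S-s_\alpha\big],$$
and the right-hand side is $O(\varepsilon^2)$. In addition, $w(s_\alpha,S)-w=O(\varepsilon)$ by (4.7). These estimates and (4.7) imply (4.8). ■

**Theorem 4.4** *We have $\kappa>0$, and the following statements hold for every choice of $S_\alpha$.*

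1. *Every limit point of $S_\alpha$ minimizes $b$ over $\Sigma$.*
2. $s-s_\alpha=(\kappa/\rho)(1-\alpha)+o(1-\alpha)$.
3. $w(s_\alpha,S_\alpha)=w+o(1-\alpha)$.
4. *For every $x$, $\ v_\alpha(x)=\dfrac{w}{1-\alpha}+\kappa+c(s-\mu-x)-\Psi(x)+o(1)$.*

**Proof.** Applying (4.6) at the points of $\Sigma$ gives $\limsup\gamma_\alpha/\varepsilon\le\kappa$. Consider a sequence of discount factors tending to 1 along which $S_\alpha\to S$. Then $S\in\Sigma$. Since $N$ is continuous, $N(S)>0$, and $U$ is upper semi-continuous,
$$\liminf\frac{N(S_\alpha)}{U(S_\alpha-s_\alpha)}\ge b(S)\ge\kappa$$
along this sequence. Divide (4.7) by $\varepsilon$ and recall that $w(s_\alpha,S_\alpha)\ge w$. It follows that $\kappa=b(S)>0$ and that, along the sequence, $\gamma_\alpha/\varepsilon\to\kappa$ and $(w(s_\alpha,S_\alpha)-w)/\varepsilon\to0$.

Every sequence of discount factors tending to 1 has a subsequence of this kind. This proves Statements 1 and 3 and the convergence $\gamma_\alpha/\varepsilon\to\kappa$. Statement 2 follows from (4.5). Statement 4 follows from (4.2), since $B_\alpha=w/\varepsilon+c(s-\mu)+\gamma_\alpha/\varepsilon$ and $\Psi_\alpha\to\Psi$. ■

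## 5 Conditions for the Convergence of Order-Up-To Levels

By Theorem 4.4, $S_\alpha$ converges whenever $b$ has a unique minimizer on $\Sigma$. The results of this section do not require such uniqueness. The first one places no additional restriction on the demand.

**Theorem 5.1** *Fix $h$ and the demand distribution. There is an at most countable set $\mathcal K\subset(0,\infty)$ such that, for every fixed cost $K\notin\mathcal K$ and every $c>0$, all choices of $S_\alpha$ converge to one and the same limit.*

**Proof.** Write $s(K)$ and $\Sigma(K)$ to show the dependence on $K$. Let $S^-(K)=\min\Sigma(K)$ and $S^+(K)=\max\Sigma(K)$. Let $R$ be the support of the renewal measure $dU$.

*Step 1: comparison of two fixed costs.* Let $K<K'$. By (4.3) and Theorem 4.2, $s(K')<s(K)$. Let $\delta$ be as in (4.3) with $\sigma'=s(K')$ and $\sigma=s(K)$. The function
$$m(y):=\Psi_{1,s(K')}(y)-\Psi_{1,s(K)}(y)=\int\delta(y-t)\,dU(t)$$
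is non-decreasing. For $S\in\Sigma(K)$ and $S'\in\Sigma(K')$ we have $m(S)\le K'-K\le m(S')$.

If $S'<S$, then both inequalities are equalities. Hence $S\in\Sigma(K')$, $S'\in\Sigma(K)$, and $\delta(S-t)=\delta(S'-t)$ for $dU$-almost all $t$. In view of (4.3),
$$S'<S\quad\text{implies}\quad R\cap\big(S'-s(K),\ S-s(K')\big)=\emptyset.\tag{5.1}$$
The two inclusions show that the functions $S^-$ and $S^+$ are non-decreasing. Let $\mathcal K$ be the set of points where at least one of them is discontinuous. This set is at most countable and does not depend on $c$.

*Step 2: a gap in the renewal measure.* Fix $K\notin\mathcal K$ and omit it from the notation. If $S^-=S^+$, the result follows from Theorem 4.2, so let $S^-<S^+$.

Apply (5.1) with $S=S^+$ and $S'=S^-(K')$, and let $K'\downarrow K$. Since $S^-(K')\to S^-$, the set $R$ does not meet $(S^--s,S^+-s]$. Next, take $K''<K$ so close to $K$ that $S^+(K'')>S^-$. Applied to the pair $K''<K$, (5.1) shows that $R$ does not meet $(S^--s(K''),\,S^+(K'')-s)$. This interval contains $S^--s$. Since $R$ is closed, it is disjoint from a neighborhood of $[S^--s,S^+-s]$.

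*Step 3: concavity.* Let $\Delta=S^--s$. By Step 2, there is an open interval $I\supset[S^-,S^+]$ such that, for $\alpha$ near 1 and $y\in I$,
$$\Psi_\alpha(y)=\sum_{n\ge0}\alpha^n\,\mathbb E[\ell_\alpha(s_\alpha)-\ell_\alpha(y-Z_n);\,Z_n\le\Delta].$$
The same formula, with $\alpha=1$ and $s$ in place of $s_\alpha$, holds for $\Psi$. So these functions are concave on $I$, and $\Psi=K$ on $[S^-,S^+]$.

If a sum of convex functions is constant on an interval, then each of them is affine there. Thus $y\mapsto\mathbb E[L(y-Z_n);Z_n\le\Delta]$ is affine on $[S^-,S^+]$ with some slope $\lambda_n$. Consequently $\Psi_\alpha$ is affine on this interval with slope $-\Lambda(\alpha)$, where
$$\Lambda(\alpha)=\sum_{n\ge0}\alpha^n\big(\lambda_n+(1-\alpha)c\,P(Z_n\le\Delta)\big).$$
By (2.2), $\Lambda$ is analytic in a disk of radius greater than 1. Since $S^-\ge y^*$, we have $\Lambda(0)=\lambda_0+c>0$. So $\Lambda$ has a constant nonzero sign on some interval $(\alpha',1)$.

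For $\alpha$ near 1 we have $\Sigma_\alpha\subset I$. If $\Lambda>0$, concavity gives $S_\alpha\le S^-$, and therefore $S_\alpha\to S^-$. If $\Lambda<0$, then similarly $S_\alpha\to S^+$. ■

For linear costs, the following condition covers all fixed costs at once.

**Assumption (A):** The demand has a density $q$ on $(0,\infty)$ that extends holomorphically to a sector $V=\{t\in\mathbb C\setminus\{0\}\mid|\arg t|<\theta\}$ with $\theta>0$. Moreover, $|q(t)|\le\bar q(|t|)$ on $V$ for a function $\bar q$ that is integrable on bounded subsets of $(0,\infty)$.

Gamma, Weibull, and lognormal densities satisfy **(A)**, as do normal densities conditioned on $(0,\infty)$.

**Theorem 5.2** *Under **(L)** and **(A)**, the functions $\min\Sigma_\alpha$ and $\max\Sigma_\alpha$ are monotone for $\alpha$ near 1. In particular, each of them converges.*

**Proof.** For $n\ge1$ and $t>0$,
$$P(Z_n\le t)=\int_{x_i>0,\ x_1+\dots+x_n\le1}\ \prod_{i=1}^n t\,q(tx_i)\,dx.$$
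For $t\in V$ with $|t|\le M$, the integral of the modulus of the integrand is at most
$$e^{\lambda M}\Big(\int_0^Me^{-\lambda x}\bar q(x)\,dx\Big)^n$$
for every $\lambda>0$. For large $\lambda$ this is at most $e^{\lambda M}4^{-n}$. The integrals restricted to $x_i\ge1/j$ are holomorphic in $t$, so by Vitali's theorem the full integral is holomorphic too. It follows that $F(t)$ and $U_\alpha(t):=\sum_n\alpha^nP(Z_n\le t)$ extend to bounded holomorphic functions on $\{|\alpha|<2,\ t\in V,\ |t|<M\}$, for every $M$.

For $y>\sigma^+:=\max\{\sigma,0\}$, Fubini's theorem and (2.1) give
$$\Psi_{\alpha,\sigma}(y)=(h_--\varepsilon c)\int_0^{y-\sigma}U_\alpha(t)\,dt-(h_++h_-)\int_{\sigma^+}^yF(x)U_\alpha(y-x)\,dx.$$
An affine change of variables turns each integral into an integral over $(0,1)$ of uniformly bounded holomorphic functions of the parameters. Hence, with $\sigma^+$ replaced by $\sigma$, the right-hand side is real-analytic in $(\alpha,\sigma,y)$ for $0<\sigma<y$. With $\sigma^+$ replaced by 0, it is real-analytic for $y>\max\{\sigma,0\}$.

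By (2.1), $y^*>0$. So we can choose a compact interval $Y\subset(\max\{s,0\},\infty)$ containing $\Sigma$ in its interior. Choose $\sigma_0<s$, with $\sigma_0>0$ if $s>0$. On $[1/2,1]\times[\sigma_0,s]\times Y$, the function $\Psi_{\alpha,\sigma}(y)$ is the restriction of a function that is analytic in a neighborhood of this box.

For $\alpha$ near 1 we have $\Sigma_\alpha\subset Y$ and $s_\alpha\in[\sigma_0,s]$, and $\ell_\alpha$ is strictly decreasing on $(-\infty,s]$. Then $\Psi_{\alpha,\sigma}(y)$ is strictly decreasing in $\sigma$ on the box. So $s_\alpha$ is the only $\sigma\in[\sigma_0,s]$ with $\max_{y\in Y}\Psi_{\alpha,\sigma}(y)=K$, and $\Sigma_\alpha$ is the corresponding set of maximizers.

Thus, near $\alpha=1$, the functions $\min\Sigma_\alpha$ and $\max\Sigma_\alpha$ are definable in the real field with restricted analytic functions. This structure is o-minimal [3]. A function of one variable that is definable in an o-minimal structure is piecewise monotone with finitely many pieces [4, Chapter 3]. ■

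## 6 Non-Convergence of Order-Up-To Levels

By (4.6) and (4.8), when the demand has a bounded density, $S_\alpha$ minimizes $w(s,y)+\varepsilon b(y)$ up to an error $O(\varepsilon^2)$. We shall prescribe both $w(s,\cdot)$ and $b$ on an interval by using two separate parts of the demand distribution. Small demands determine $U$ on the relevant range, and large demands determine the shape of $L$ there. The two functions to be prescribed come from the following lemma.

**Lemma 6.1** *Let $C$ be a nonempty nowhere dense compact set contained in the interior of a compact interval $J_0$. Let $J$ be a compact interval containing $J_0$ in its interior. Let $\omega:(0,1)\to(0,\infty)$ satisfy $\omega(\varepsilon)\to0$ as $\varepsilon\downarrow0$. Then there are non-negative $C^\infty$ functions $f$ and $g$ on $\mathbb R$, supported in the interior of $J$, with the following properties.*

1. $\{z\in J_0\mid f(z)=0\}=C$.
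2. *Suppose that points $z_\varepsilon\in J_0$ satisfy*
$$f(z_\varepsilon)-\varepsilon g(z_\varepsilon)\le\min_{J_0}(f-\varepsilon g)+O(\varepsilon^2)\qquad\text{as }\varepsilon\downarrow0.\tag{6.1}$$
*Then the set of limit points of $z_\varepsilon$ as $\varepsilon\downarrow0$ is exactly $C$, and*
$$\limsup_{\varepsilon\downarrow0}\frac{\operatorname{dist}(z_\varepsilon,C)}{\omega(\varepsilon)}=\limsup_{\varepsilon\downarrow0}\frac{f(z_\varepsilon)}{\varepsilon\,\omega(\varepsilon)}=\infty.$$

**Proof.** See the Appendix.

We now state the main result of the paper.

**Theorem 6.2** *Fix any $K,c,h_+,h_->0$ and let $h$ be as in **(L)**. Let $C\subset\mathbb R$ be nonempty, compact, and nowhere dense. Let $\omega:(0,1)\to(0,\infty)$ satisfy $\omega(\varepsilon)\to0$ as $\varepsilon\downarrow0$. Then there is a demand distribution, with a $C^\infty$ density compactly supported in $(0,\infty)$, for which the following statements hold.*

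1. *The set $\Sigma$ of average cost optimal order-up-to levels is a translate of $C$.*
2. *For every choice of $S_\alpha$, the set of limit points of $S_\alpha$ as $\alpha\uparrow1$ is all of $\Sigma$.*
3. *For every choice of $S_\alpha$,*
$$\limsup_{\alpha\uparrow1}\frac{\operatorname{dist}(S_\alpha,\Sigma)}{\omega(1-\alpha)}=\limsup_{\alpha\uparrow1}\frac{w(s_\alpha,S_\alpha)-w}{(1-\alpha)\,\omega(1-\alpha)}=\infty.$$

**Proof.** Increasing $\omega$ if necessary, assume that $\omega(\varepsilon)\ge\varepsilon$.

*Step 1: constants.* Let $\eta=h_-/(2(h_++h_-))$, so that $0<\eta<1/2$, and let $l=\operatorname{diam}C+4$. For $d>0$ set
$$\rho_0=\frac{4K}{5d},\qquad z_0=\frac{3d}2,\qquad z_1=z_0+l,\qquad \kappa_0=\frac{cz_0+c+\rho_0}{1+\eta/2}.$$
As $d\to\infty$, we have $\rho_0\to0$ and $\kappa_0\to\infty$. So we can fix $d$ such that
$$\frac2\eta<\frac d2,\qquad l<\frac d6,\qquad \frac{4K}d<\min\Big\{h_+,\frac{h_-}2\Big\},\qquad \Big(1+\frac\eta2\Big)e^{(c+\rho_0)l/\kappa_0}<1+\eta.\tag{6.2}$$
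Let $J=[z_0,z_1]$ and $J_0=[z_0+1,z_1-1]$. Translate $C$ so that it lies in the interior of $J_0$, and take $f$ and $g$ from Lemma 6.1.

*Step 2: small demands.* For small $\tau\ge0$, let $\Phi$ solve the linear differential equation
$$(\kappa_0-\tau g(z))(1+\Phi'(z))=cz+(c+\rho_0)\Phi(z),\qquad\Phi(z_0)=1,\tag{6.3}$$
in a neighborhood of $J$. Since $g(z_0)=0$, we have $\Phi'(z_0)=\eta/2$.

When $\tau=0$, differentiation gives $\kappa_0\Phi''=c+(c+\rho_0)\Phi'$. Hence $\Phi''>0$ on $J$ and $\kappa_0\Phi''\le(c+\rho_0)(1+\Phi')$. The last inequality in (6.2) then gives $\Phi'<\eta$ on $J$. The solution depends continuously on $\tau$ in $C^3(J)$. So we can fix $\tau>0$ such that
$$\Phi''>0,\qquad\Phi'<\eta,\qquad\rho_0\Phi''+\tau\big(f\cdot(1+\Phi')\big)''>0\qquad\text{on }J.\tag{6.4}$$

Extend $\Phi$ from $J$ to a convex $C^\infty$ function on $\mathbb R$ with $\Phi=0$ on $(-\infty,d]$ and $\Phi'=\eta$ on $[2d,\infty)$. This amounts to extending $\Phi''$ to a smooth non-negative function supported in $[d,2d]$ with the following properties:

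- on $[d,z_0]$ it has mass $\eta/2$ and center of mass $z_0-2/\eta$;
- on $[z_1,2d]$ it has mass $\eta-\Phi'(z_1)$.

By (6.2) and (6.4), the required center lies in $(d,z_0)$ and both masses are positive. So it suffices to cut off $\Phi''$ close to $J$ and add one smooth bump on each side.

*Step 3: a concave function.* Choose a non-negative convex $C^\infty$ function $A_0$ whose zero set is $J_0$ and such that
$$A_0(z)=K-\rho_0z\ \text{ for }z\le d,\qquad A_0(z)=K+\frac{3K}d(z-2d)\ \text{ for }z\ge2d.$$
This is possible because the first line crosses zero at $5d/4\in(d,z_0)$, and the second at $5d/3\in(z_1,2d)$. Define
$$A:=A_0+\tau f\cdot(1+\Phi'),\qquad\xi:=K-A-\rho_0\Phi.$$
Then $A\ge0$, and the zero set of $A$ is $C$. The function $\xi$ is smooth and concave, by (6.4) on $J$ and because $f=0$ outside $J$. Moreover,
$$\xi(z)=\rho_0z\ \text{ for }z\le d,\qquad\xi(2d)<0,\qquad\xi'(z)=-\frac{3K}d-\rho_0\eta\ \text{ for }z\ge2d.\tag{6.5}$$
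In particular, $|\xi'|\le4K/d$.

*Step 4: the demand distribution.* Let $T=3d$ and define
$$F(y)=\Phi'(y)\ \text{ for }y\le2d,\qquad F(T+z)=\frac{h_--\xi'(z)}{h_++h_-}\ \text{ for }0\le z\le2d,\qquad F(y)=1\ \text{ for }y\ge6d.$$
Each piece is smooth and non-decreasing, and all its derivatives vanish at its endpoints. By (6.2), $F(2d)=\eta<F(3d)$ and $F(5d)<1$. Fill the gaps $[2d,3d]$ and $[5d,6d]$ with smooth increasing steps. Then $F$ is a distribution function with a $C^\infty$ density supported in $[d,6d]$.

*Step 5: the average cost problem.* Let $z\in[0,2d]$. By (2.1), $L'(T+z)=-\xi'(z)$. Thus $T<y^*$ and $\chi_{1,T}(T+z)=\xi(z)$. Since $D>d$ almost surely, $P(Z_n\le z)=0$ for $n\ge2$, and $z-D\in[0,d]$ almost surely on the event $\{D\le z\}$. Also $\mathbb E(z-D)^+=\Phi(z)$. Therefore, by (6.5),
$$U(z)=1+\Phi'(z),\qquad\Psi_{1,T}(T+z)=\xi(z)+\rho_0\Phi(z)=K-A(z).\tag{6.6}$$

For $y>T+2d$ we have $\chi_{1,T}(y)<0$, by concavity and (6.5). Suppose that $\Psi_{1,T}(y)\ge K$ for some such $y$. By (6.6), the maximum of $\Psi_{1,T}$ over $(-\infty,y]$ is then attained at some $y'>T+2d$. At that point (4.1) gives $\Psi_{1,T}(y')\le\chi_{1,T}(y')+\Psi_{1,T}(y')$, a contradiction.

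Hence $\max\Psi_{1,T}=K$, and the maximum is attained exactly on $T+C$. Theorem 4.2 gives $s=T$ and $\Sigma=T+C$. This proves Statement 1.

*Step 6: the discounted problems.* For $z\in[0,2d]$, the same computation as in (6.6) gives $N(T+z)=cz+(c+\rho_0)\Phi(z)$. Since $A_0=0$ on $J_0$, formulas (4.4), (6.3), and (6.6) yield
$$w(s,T+z)-w=\tau f(z),\qquad b(T+z)=\kappa_0-\tau g(z),\qquad z\in J_0.$$
Thus $Q_\alpha(T+z)=\varepsilon\kappa_0+\tau\big(f(z)-\varepsilon g(z)\big)$ on $J_0$.

Let $z_\varepsilon=S_\alpha-T$. All limit points of $z_\varepsilon$ lie in $C$, so $z_\varepsilon\in J_0$ for small $\varepsilon$. The density of $D$ is bounded, so (4.6) and (4.8) show that $z_\varepsilon$ satisfies (6.1). They also give
$$w(s_\alpha,S_\alpha)-w=\tau f(z_\varepsilon)+O(\varepsilon^2).$$
Statements 2 and 3 now follow from Lemma 6.1 and the inequality $\omega(\varepsilon)\ge\varepsilon$. ■

**Remark 6.3** *By Lemma 4.1, at any state $x<s_{\alpha^*}$ the discounted optimal actions are exactly the orders up to points of $\Sigma_\alpha$. So if $C$ has more than one point, no choice of discounted optimal actions at such a state converges. If $C$ is a single point, then the average cost optimal level is unique and $S_\alpha$ converges to it, but Statement 3 shows that the convergence can be arbitrarily slow. Statement 3 also shows that the estimate $o(1-\alpha)$ in Statement 3 of Theorem 4.4 cannot be improved.*

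## 7 Conclusions

The two thresholds of an optimal $(s,S)$ policy behave differently as the discount factor tends to 1. The reorder point increases to its limit at an explicit linear rate. The order-up-to level converges for all but countably many fixed costs. Yet under linear holding/backordering costs, any given fixed cost is exceptional for some smooth demand density, and the limit points can then form a translate of any nonempty nowhere dense compact set. Hence the passage to a subsequence in the vanishing discount approach of [6] is necessary in general.

We have not determined whether the set of limit points can contain an interval. Our construction needs points outside $C$ that accumulate at every point of $C$, so it does not apply to sets with interior. We also do not know whether linear costs and a log-concave demand density guarantee convergence for every fixed cost.

## A Appendix: Proof of Lemma 6.1

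Take a sequence in $C$ each of whose tails is dense in $C$. Since $C$ is nowhere dense, we can move its $k$th term by less than $1/k$ to obtain distinct points $y_k\in\operatorname{int}J_0\setminus C$. The set of limit points of $(y_k)$ is exactly $C$.

Each $y_k$ is isolated in the closed set $C'=C\cup\{y_1,y_2,\dots\}$. So there are pairwise disjoint closed intervals $I_k\subset J_0\setminus C$, centered at $y_k$, with positive lengths tending to 0. Choose $C^\infty$ functions $\varphi_k$ supported in $I_k$ with $0\le\varphi_k\le1=\varphi_k(y_k)$. Then choose $p_k>0$ such that
$$p_{k+1}\le p_k/4,\qquad p_k\|\varphi_k\|_{C^k}\le2^{-k}.$$
Finally, choose $t_k\in(0,1/2)$ such that
$$t_{k+1}\le t_k/2,\qquad t_k\le p_{k+1}/k,\qquad k\,\omega(2t_k)\le\min\{p_k,\operatorname{dist}(I_k,C)\}.\tag{A.1}$$

Every closed subset of $\mathbb R$ is the zero set of a non-negative $C^\infty$ function. Multiplying by a cutoff, we obtain a $C^\infty$ function $f_0\ge0$, supported in the interior of $J$, whose zero set in $J_0$ is $C'$. Define
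$$g=\sum_kp_k\varphi_k,\qquad f=f_0+\sum_kt_kp_k\varphi_k.$$
These functions are smooth and have the required supports, and Statement 1 holds. Moreover,
$$f-\varepsilon g=f_0+\sum_kp_k(t_k-\varepsilon)\varphi_k,\tag{A.2}$$
and this function takes the value $p_k(t_k-\varepsilon)$ at $y_k$. Let $\varepsilon_k=2t_k$, and suppose that (6.1) holds.

First, let $\varepsilon\in[\varepsilon_{k+1},\varepsilon_k]$. By (A.1), $p_{k+1}\ge k\varepsilon/2$. Evaluating (A.2) at $y_{k+1}$ gives
$$\min_{J_0}(f-\varepsilon g)\le-p_{k+1}\varepsilon/2\le-k\varepsilon^2/4.$$
So for all small $\varepsilon$, (6.1) implies that $f(z_\varepsilon)-\varepsilon g(z_\varepsilon)<0$. By (A.2), $z_\varepsilon$ then lies in an interval $I_j$ with $t_j<\varepsilon$. Such indices $j$ tend to infinity as $\varepsilon\downarrow0$. Hence all limit points of $z_\varepsilon$ belong to $C$.

Now let $\varepsilon=\varepsilon_k$. The function (A.2) equals $-p_kt_k$ at $y_k$. Outside $I_k$ it is at least $-p_kt_k/2$. Indeed, the terms with indices $j<k$ are non-negative, and on $I_j$ with $j>k$ it is at least $-p_j\varepsilon_k\ge-p_kt_k/2$. By (A.1), the error in (6.1) is $O(t_k^2)=o(p_kt_k)$. So for all large $k$ the value of (A.2) at $z_{\varepsilon_k}$ is less than $-p_kt_k/2$. This forces
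$$z_{\varepsilon_k}\in I_k,\qquad\varphi_k(z_{\varepsilon_k})>1/2.$$
Thus $z_{\varepsilon_k}-y_k\to0$, and every point of $C$ is a limit point of $z_\varepsilon$. Finally, by (A.1), for all large $k$,
$$\operatorname{dist}(z_{\varepsilon_k},C)\ge k\,\omega(\varepsilon_k),\qquad f(z_{\varepsilon_k})\ge\frac{t_kp_k}2\ge\frac k4\,\varepsilon_k\,\omega(\varepsilon_k).$$
This completes the proof. ■
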